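# Bagging With and Without Replacement for Empirical Risk Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Buja and Stuetzle found that bagging with and without replacement act alike on U-statistics, to second order, when the resample sizes satisfy $N/M_{with}=N/M_{w/o}-1$. But U-statistics are stable, and bagging hardly moves them. We ask how complex an unstable learning algorithm may be before this correspondence fails. We answer the question for empirical risk minimization over an arbitrary class of VC dimension $d$.

- For every distribution and every way of breaking ties, the two bagged predictors are within $O(d\log^2N/\sqrt N)$ in root mean square. This holds even when bagging changes the predictor by an amount of order one.
- The same bound holds for bounded least squares regression with noisy responses, with $d$ the pseudo-dimension.
- Variance, squared bias and mean squared error each agree to first order in the two modes whenever they are large compared with $d^2\log^4N/N$.
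- The bound is sharp for every $d$, up to a factor $\log N\,\log\log N$. Apart from logarithms, the equivalence therefore ends at $d=\sqrt N$.

## 1 Introduction

Breiman (1996) proposed to improve an unstable learning algorithm by averaging its output over resamples. Buja and Stuetzle (2000) calculated the effect of this operation on sums of U-statistics. The effect on variance and squared bias has order $N^{-2}$. To that order it depends on the resampling scheme through one number: $g=N/M$ with replacement, and $g=N/M-1$ without. The case $g=1$, which pairs the bootstrap with half-sampling, also appears in Friedman and Hall (2007).

On the evidence of simulations with trees, Buja and Stuetzle (2006) suggested that the equivalence holds much more widely. It cannot hold for all algorithms, because nearest neighbor rules obey a different correspondence (Hall and Samworth 2005). Our purpose is to locate the boundary in terms of model complexity. We consider algorithms that minimize training error over a class of functions, such as optimal trees and best subset regression. They are discontinuous in the data, so the expansions used for U-statistics are not available.

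Earlier results cover parts of this ground. Bühlmann and Yu (2002) analyze bagging for threshold rules and stumps. For a fixed Donsker class and a fixed distribution, the limit of the resampled empirical process depends on the weights only through their variance (Præstgaard and Wellner 1993). Larsen (2023) bounds the risk of bagged risk minimizers in the noiseless case, and Soloff, Barber and Willett (2024) prove that bagging stabilizes any bounded algorithm. We know of no earlier distribution-free bound for the distance between the two bagged risk minimizers.

On the technical side, Lindeberg's method compares maxima of $p$ bounded linear forms in $n$ independent weights with an error of order $n^{1/3}(\log p)^{2/3}$ (Chatterjee 2005; see also Sharma 2023). High-dimensional central limit theorems approximate probabilities of rectangles (Chernozhukov et al. 2026). Our problem differs in three respects. We need the average *location* of the optimum, with only a logarithmic loss in $n$. The weights are dependent. They are also integers, so that ties occur and may be broken adversarially.

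## 2 Resampling for Risk Minimizers

Let $\mathcal H$ be a class of hypotheses and $\ell(h,z)\in[0,1]$ a loss. A *risk minimizer* is a rule that takes a finite list of observations and returns some $\hat h\in\mathcal H$ of least total loss on that list. The rule sees only the list. It may be randomized, and it may break ties differently in the two resampling modes. We assume that minima are attained and that the quantities below are measurable.

Fix $\Gamma\ge1$. For a sample of size $N\ge2$, we call the resample sizes *matched* if, for some $g\in[1/\Gamma,\Gamma]$,

$$\Big|M_{with}-\frac Ng\Big|\le\Gamma\sqrt N,\qquad \Big|M_{w/o}-\frac N{1+g}\Big|\le\Gamma\sqrt N .$$

This is the correspondence of Buja and Stuetzle with room for rounding. Resample sizes are matched in all the propositions below. The letters $C$ and $c$ denote positive constants that depend only on $\Gamma$.

Our main case is squared error: $z=(x,y)$ and $\ell(h,z)=(y-h(x))^2$, with $y$ and $h(x)$ in $[0,1]$. We speak of *classification* if $y$ and $h(x)$ are in $\{0,1\}$, so that the loss is misclassification. The bagged predictor is

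$$f^{bag}(x)=\mathbf E_*\,\hat h(x),$$

where $\mathbf E_*$ averages over the resample and over any randomization in the rule. In classification, $f^{bag}(x)$ is the share of votes for class 1. We write $f^{with}$ and $f^{w/o}$ for the two modes.

The *dimension* of $\mathcal H$ is its pseudo-dimension, that is, the VC dimension of the sets $\{(x,t):h(x)\ge t\}$. In classification it is the usual VC dimension.

**Notation:** For a predictor $f$ computed from $N$ i.i.d. copies of $(X,Y)$ we write

$$\|f\|^2=\mathbf E\int f(x)^2\,P_X(dx),$$

where the expectation is over the training sample. The Euclidean norm is $|\cdot|_2$.

## 3 Comparison of Sampling With and Without Replacement

The basic result holds for every data set and every bounded loss. Take any $n=N+1$ observations $z_1,\dots,z_n$. The *out-of-bag loss* at $z_i$ is $O_i=\mathbf E_*\,\ell(\hat h,z_i)$, where $\hat h$ is computed from a resample of the other $N$ observations.

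**Proposition 1:** *Suppose that the loss vectors $(\ell(h,z_i))_{i\le n}$, $h\in\mathcal H$, can be covered by at most $e^L$ balls of radius $1/n$ in the supremum norm, where $L\ge1$. Then for every risk minimizer,*

$$\sum_{i=1}^n\big(O_i^{with}-O_i^{w/o}\big)^2\;\le\;C\,L^2\log^2n .$$

The proof occupies sections A1–A4 of the appendix. The left side is a sum of $n$ terms, not an average. For a fixed VC class, the two out-of-bag vote shares therefore agree to any given tolerance at all but $O(\log^4n)$ observations.

For i.i.d. data, a left-out observation is a test observation. This gives the main result, proved in section A5.

**Proposition 2:** *Let $\mathcal H$ have dimension at most $d$, where $d\ge1$, and let the loss be squared error. For every distribution of $(X,Y)$ and every risk minimizer:*

*(a) In classification,*

$$\|f^{with}-f^{w/o}\|\;\le\;C\,\frac{d\log^2N}{\sqrt N}.$$

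*(b) In regression,*

$$\mathbf E\int\big(f^{with}(x)-f^{w/o}(x)\big)^2\,\mathrm{Var}(Y\mid X=x)\,P_X(dx)\;\le\;C\,\frac{d^2\log^4N}{N}.$$

No convexity, margin condition or uniqueness of the best hypothesis is assumed. The class and the distribution may both change with $N$.

The variance factor in (b) cannot be dropped. If $Y\equiv1/2$ and $\mathcal H$ consists of the constants 0 and 1, then every rule is a risk minimizer. This includes the rule that returns 1 exactly when the resample contains a repeated observation.

## 4 Variance, Bias, and Mean Squared Error

Let $f_0(x)=\mathbf E[Y\mid X=x]$, and define

$$\mathrm{Var}(f)=\|f-\mathbf Ef\|^2,\qquad \mathrm{Bias}^2(f)=\|\mathbf Ef-f_0\|^2,\qquad \mathrm{MSE}(f)=\|f-f_0\|^2 .$$

**Corollary 3:** *In the setting of Proposition 2, put $\sigma=1$ in classification, and assume $\mathrm{Var}(Y\mid X)\ge\sigma^2>0$ in regression. If $\mathcal R$ is any of the three criteria above, then*

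$$\Big|\sqrt{\mathcal R(f^{with})}-\sqrt{\mathcal R(f^{w/o})}\Big|\;\le\;\frac{C\,d\log^2N}{\sigma\sqrt N}.$$

*In particular, $\mathcal R(f^{with})/\mathcal R(f^{w/o})\to1$ whenever either quantity is of larger order than $d^2\log^4N/(\sigma^2N)$.*

This follows from the triangle inequality, because $f\mapsto\mathbf Ef$ and $f\mapsto f-\mathbf Ef$ are orthogonal projections.

The corollary complements the calculations for U-statistics. Those resolve a correction of order $N^{-2}$ to a variance of order $N^{-1}$, which is finer than our bound can see. The corollary applies when the variance is much larger than $N^{-1}$, as it is for unstable algorithms.

## 5 Where the Equivalence Ends

Write $\Lambda_N=\log N/\log\log N$. Let $X$ be uniform on $[0,1]$ and let $Y$ be an independent fair coin. Let $\mathcal H_d$ consist of the zero function and the indicators of the sets

$$[0,\tfrac12]\cup S,\qquad S\subset(\tfrac12,1],\quad \#S\le d .$$

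This class has VC dimension $d$.

**Proposition 4:** *For all $N\ge N_0(\Gamma)$ and $d\ge1$, there is a $d'\le d$ such that every risk minimizer over $\mathcal H_{d'}$ satisfies*

$$\|f^{with}-f^{w/o}\|\;\ge\;c\,\min\Big\{1,\ \frac{d\,\Lambda_N}{\sqrt N}\Big\}.$$

*For $\mathcal H_d$ with $d=\lfloor\sqrt{N/\Lambda_N}\rfloor$, we have $\mathrm{Bias}^2(f^{with})\to1/4$ and $\mathrm{Bias}^2(f^{w/o})\to1/8$.*

The proof is in section A6. In this example, a hypothesis that predicts 1 on the left half may also memorize $d$ observations. With replacement it memorizes those drawn most often, and so it gains more. The extra gain decides the fit once it is comparable with the noise in the training error, which has order $\sqrt N$.

**Corollary 5:** *The distance $\|f^{with}-f^{w/o}\|$ tends to zero, uniformly over classification problems of VC dimension at most $d$, if*

$$d=o\big(\sqrt N/\log^2N\big),$$

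*and only if*

$$d=o\big(\sqrt N\,\log\log N/\log N\big).$$

*In particular, for $d=\lfloor N^\gamma\rfloor$ with $\gamma\ge0$, uniform equivalence holds iff $\gamma<1/2$.*

## 6 Examples

Let $\mathcal H$ consist of the constants 0 and 1, and let the labels be fair coins. This is essentially the indicator example of Bühlmann and Yu (2002). Put $Z_N=N^{-1/2}\sum(2Y_i-1)$, and let $\Phi$ be the standard normal distribution function. For fixed $g$, the normal approximations to the binomial and hypergeometric laws give, in both modes,

$$f^{bag}=\Phi(Z_N/\sqrt g)+o_P(1),\qquad \mathrm{Var}(f^{bag})\to\frac1{2\pi}\arcsin\frac1{1+g}.$$

The raw variance tends to $1/4$. Thus bagging has an effect of order one. Different values of $g$ give different limits, so no other pairing of the fractions $M/N$ could satisfy Proposition 2.

Next suppose that there are $r$ predictor variables. Consider trees with $k$ leaves and axis-parallel splits, or linear functions of $k$ of the variables, with values constrained to $[0,1]$ in either case. Standard counting shows that both classes have dimension $O(k\log(2kr))$. If $r$ is polynomial in $N$, Proposition 2 gives the equivalence for optimal trees and for best subset regression whenever $k\le N^\gamma$ with $\gamma<1/2$. Nothing is assumed about the distribution of the predictors.

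## 7 Conclusions

The correspondence of Buja and Stuetzle matches the variances of the resampling weights. For smooth statistics, a Taylor expansion explains why this suffices. For risk minimizers the explanation is convexity in the weights. The weight vectors that select a given hypothesis form a convex set, however irregular the class may be. As a result, the higher moments of a weight matter only in proportion to the information that the selected hypothesis carries about that weight. The total information is at most $L$.

We have not closed the factor $\log N\,\log\log N$ between Propositions 2 and 4. The argument also needs exact minimization, so it does not cover greedy algorithms such as CART.

## References

[1] J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

[2] L. Breiman. Bagging predictors. *Machine Learning*, 24:123–140, 1996.

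[3] P. Bühlmann and B. Yu. Analyzing bagging. *Ann. Statist.*, 30:927–961, 2002.

[4] A. Buja and W. Stuetzle. The effect of bagging on variance, bias, and mean squared error. Preprint, 2000.

[5] A. Buja and W. Stuetzle. Observations on bagging. *Statistica Sinica*, 16:323–351, 2006.

[6] S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

[7] V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.

[8] A. De, S. Nadimpalli and R. A. Servedio. Convex influences. *ITCS*, 2022.

[9] J. H. Friedman and P. Hall. On bagging and nonlinear estimation. *J. Statist. Plann. Inference*, 137:669–683, 2007.

[10] P. Hall and R. J. Samworth. Properties of bagged nearest neighbour classifiers. *J. Roy. Statist. Soc. B*, 67:363–379, 2005.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

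[12] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 11:286–295, 1983.

[13] K. G. Larsen. Bagging is an optimal PAC learner. *COLT*, 2023. arXiv:2212.02264.

[14] J. Præstgaard and J. A. Wellner. Exchangeably weighted bootstraps of the general empirical process. *Ann. Probab.*, 21:2053–2086, 1993.

[15] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34:335–343, 1973.

[16] N. Sauer. On the density of families of sets. *J. Combin. Theory A*, 13:145–147, 1972.

[17] S. Sharma. Dimension-free comparison estimates for suprema of some canonical processes. arXiv:2312.14308, 2023.

[18] J. A. Soloff, R. F. Barber and R. Willett. Bagging provides assumption-free stability. *J. Mach. Learn. Res.*, 25, 2024. arXiv:2301.12600.

## Appendix

Section A1 compares optimal values under independent weights. Sections A2 and A3 express out-of-bag losses as increments of such values. Section A4 compares the increments. The underlying principle, that an expected maximizer is the gradient of an expected maximum, is familiar from online learning (Abernethy et al. 2014).

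### A1. Expected Maxima

**Lemma A:** *Let $V_0(x)=\max_{k\le p}(t_k+\langle x,a_k\rangle)$, with $t_k\in\mathbb R$ and $a_k\in[0,1]^n$. Let $\xi$ and $\xi'$ each have independent coordinates of mean 0 and variance 1. Suppose that every coordinate satisfies $P(|\cdot|>t)\le2e^{-t/b}$ for all $t\geq 0$, where $b\ge1$. Then*

$$|\mathbf EV_0(\xi)-\mathbf EV_0(\xi')|\le C_b\,(1+\log p\,\log n),$$

*where $C_b$ depends only on $b$.*

We use Prékopa's (1973) theorem that marginals of log-concave functions are log-concave. De, Nadimpalli and Servedio (2022) use log-concavity in a related way to study the influence of a coordinate on a convex set.

*Proof.* Let $\rho(x)=e^{-|x|/b}/(2b)$ and $\beta=1/(2b^2)$. The law $\nu=\beta\rho(x)\,dx+(1-\beta)\delta_0$ has mean 0 and variance 1. By the triangle inequality we may assume that $\xi'$ has i.i.d. coordinates with law $\nu$.

*Step 1: one coordinate.* Let $f_1,\dots,f_p\ge0$ be log-concave functions on $\mathbb R$ with sum 1. Put $\bar f_k=\int f_k\rho$ and

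$$D(x)=\sum_k\Big(\sqrt{f_k(x)}-\sqrt{\bar f_k}\Big)^2,\qquad I=\int\rho\sum_kf_k\log\frac{f_k}{\bar f_k}.$$

Relative entropy dominates squared Hellinger distance, so $\int D\rho\le I$.

Let $\Psi$ be an antiderivative of $\varphi=\sum_k\theta_kf_k$, where $\theta_k\in[0,1]$. Let $\mu$ be the law of a coordinate of $\xi$. We claim that

$$\Big|\int\Psi\,d(\mu-\nu)\Big|\le C_b\,I .\tag{1}$$

Write $\Delta_tf(x)=f(x+t)+f(x-t)-2f(x)$. Log-concavity gives

$$\Delta_tf_k(x)\le\Big(\sqrt{f_k(x+t)}-\sqrt{f_k(x-t)}\Big)^2 .$$

The numbers $\Delta_tf_k(x)$ sum to zero over $k$, so their positive and negative parts have equal totals. Hence

$$|\Delta_t\varphi(x)|\le\sum_k\big(\Delta_tf_k(x)\big)_+\le2D(x+t)+2D(x-t).\tag{2}$$

Let $F_\mu,F_\nu$ be the distribution functions, and put

$$\kappa(x)=\int_{-\infty}^x(x-y)\,(F_\nu-F_\mu)(y)\,dy .$$

Because two moments agree, $\kappa''=F_\nu-F_\mu$ is orthogonal to $1$ and $y$. Therefore $\kappa(x)$ also equals $\int_x^\infty(y-x)\kappa''(y)\,dy$. It follows that $\kappa$, $\kappa'$ and $\kappa''$ are bounded in absolute value by $C_be^{-|x|/b}$.

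Let $\chi$ be a fixed smooth even probability density supported in $[-1,1]$. Then

$$\tfrac12\int\chi(t)\,\Delta_t\varphi\,dt=\varphi*\chi-\varphi,\qquad \tfrac12\int\chi''(t)\,\Delta_t\varphi\,dt=(\varphi*\chi)'' .$$

Integration by parts now gives

$$\int\Psi\,d(\mu-\nu)=\int\kappa''\varphi=\tfrac12\iint\big[\kappa(x)\chi''(t)-\kappa''(x)\chi(t)\big]\,\Delta_t\varphi(x)\,dx\,dt .$$

By (2), the last expression is at most $C_b\int D\rho$ in absolute value. This proves (1).

*Step 2: interpolation.* Let $\mu_i$ be the law of $\xi_i$. Let $\Theta(s)=\mathbf EV_0(x)$, where the $x_i$ are independent with laws $(1-s)\mu_i+s\nu$. Call a coordinate *marked* if it is drawn from the component $\rho$. This has probability $s\beta$. Let $k^*$ be the smallest maximizing index. Each set $\{x:k^*(x)=k\}$ is an intersection of half-spaces, hence convex.

Let $\mathcal F_i$ record which coordinates other than $i$ are marked, together with the values of the unmarked ones among them. Given $\mathcal F_i$, set $x_i=y$ and average over the other marked coordinates. Let $f_k(y)$ be the resulting probability that $k^*=k$, and let $\Psi_i(y)$ be the resulting expectation of $V_0$.

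By Prékopa's theorem each $f_k$ is log-concave. Also $\Psi_i'=\sum_ka_{k,i}f_k$ almost everywhere. Writing $I_i$ for the corresponding value of $I$, we obtain from (1)

$$|\Theta'(s)|=\Big|\sum_i\mathbf E\int\Psi_i\,d(\nu-\mu_i)\Big|\le C_b\sum_i\mathbf EI_i=\frac{C_b}{s\beta}\;\mathbf E\sum_{i\ \mathrm{marked}}I_i .$$

The last equality holds because $I_i$ is a function of $\mathcal F_i$, which is independent of the mark of $i$.

Now fix all marks and all unmarked values. For marked $i$, the number $I_i$ is the mutual information between $k^*$ and $x_i$. The marked coordinates are independent, so these informations sum to at most the entropy of $k^*$, which is at most $\log p$. Thus $|\Theta'(s)|\le C_b(\log p)/s$.

We also have $|\Theta'(s)|\le2n$, because $V_0$ is 1-Lipschitz in each coordinate. Integrating the second bound over $[0,1/n]$ and the first over $[1/n,1]$ proves the lemma. ∎

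### A2. Conditioning on One Count

We fix notation for the proof of Proposition 1. We may assume $n\ge n_0(\Gamma)$, since the sum in the proposition is at most $n$.

Let $A\subset[0,1]^n$ be the closure of the set of *score vectors* $(1-\ell(h,z_i))_{i\le n}$. Choose $A_0\subset[0,1]^n$ with at most $e^L$ elements, such that each point of $A$ is within $1/n$ of $A_0$ in the supremum norm. Discard any element of $A_0$ that is not within $1/n$ of $A$. Put

$$V(w)=\max_{a\in A}\langle w,a\rangle .$$

For $w\ge0$, replacing $A$ by $A_0$ changes $V(w)$ by at most $\sum w_i/n$. If $a$ is a maximizer at $w$, then

$$V(w)-V(w-te_i)\;\le\;t\,a_i\;\le\;V(w+te_i)-V(w)\qquad(t>0).\tag{3}$$

Fix a resampling mode. Let $\alpha=1/g$ with replacement and $\alpha=1/(1+g)$ without. Let $W^m$ be the vector of counts in a resample of size $m$ from all $n$ observations. Unless stated otherwise, $m=\alpha n+O(n^{2/3})$. The events $\{W_i^m=0\}$ and $\{W_i^m=1\}$ then have probability at least $c$.

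**Lemma B:** *Let $E_1,\dots,E_n$ be events of probability at least $c$. Suppose that they are independent, or that $E_i=\{W_i^m=j\}$ for a fixed $j\in\{0,1\}$. Let $a$ be any random element of $A$, and let $R$ be any random variable with $|R|\le1$. Then*

$$\sum_i\big(\mathbf E[a_i\mid E_i]-\mathbf Ea_i\big)^2\le CL,\tag{4}$$

$$\sum_i\big(\mathbf E[R\mid E_i]-\mathbf ER\big)^2\le C\big((\mathbf E|R|)^2\log n+n^{-2}\big).\tag{5}$$

*Proof.* Let $\eta_i=1_{E_i}-P(E_i)$. For $|v|_2\le1$,

$$P\big(|\langle v,\eta\rangle|>t\big)\le8e^{-t^2/8}.\tag{6}$$

For independent events this follows from Hoeffding's (1963) inequality. In the other case, the counts are negatively associated in both modes (Joag-Dev and Proschan 1983). Thus, for $v\ge0$, the moment generating function of $\sum v_i1\{W_i^m\ge j\}$ is at most the product of those of its terms, and Hoeffding's bound applies to this sum. Write $1\{W_i^m=j\}=1\{W_i^m\ge j\}-1\{W_i^m\ge j+1\}$, and split $v$ into its positive and negative parts. A union bound over the four resulting sums gives (6).

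The differences in (4) and (5) equal $\mathbf E[a_i\eta_i]/P(E_i)$ and $\mathbf E[R\eta_i]/P(E_i)$. For a unit vector $v$, (6) and a union bound give

$$\sum_iv_i\,\mathbf E[a_i\eta_i]\le1+\mathbf E\max_{a'\in A_0}\sum_iv_ia'_i\eta_i\le C\sqrt L .$$

Taking $t=4\sqrt{\log n}$ in (6) and using $|\langle v,\eta\rangle|\le\sqrt n$ gives

$$\sum_iv_i\,\mathbf E[R\eta_i]\le4\sqrt{\log n}\;\mathbf E|R|+8/n .$$

Maximizing over $v$ proves both claims. ∎

### A3. Resample Size and Ties

Define the *marginal value* of observation $i$ by

$$u_i(m)=\mathbf E\big[V(W^m+e_i)-V(W^m)\mid W_i^m=0\big]\in[0,1].$$

In both modes, $W^m$ conditioned on $W_i^m=0$ is a resample of the other observations. Moreover,

$$\mathrm{Law}(W^m+e_i\mid W_i^m=0)=\mathrm{Law}(W^{m+1}\mid W_i^{m+1}=1).\tag{7}$$

**Lemma C:** *For $m,m'=\alpha n+O(n^{2/3})$,*

$$|u(m')-u(m)|_2\le C\sqrt L\,\Big(1+|m'-m|\sqrt{\frac{\log n}n}\Big).$$

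*Proof.* Given counts $W$, let $J$ be the next draw. It is uniform on all indices with replacement, and uniform on the unused indices without. Let $\bar a=\sum a_i/n$ and $\lambda=\max_{a\in A}\bar a$. Define

$$R(W)=\mathbf E\big[V(W+e_J)-V(W)\mid W\big]-\lambda\in[-1,1].$$

We first show that

$$\mathbf E|R(W^m)|\le C\sqrt{L/n}.\tag{8}$$

Let $D_m=\max_{a\in A}|\langle W^m,a\rangle/m-\bar a|$. Hoeffding's inequality holds in both modes, so a union bound over $A_0$ gives $\mathbf ED_m\le C\sqrt{L/n}$.

A maximizer $a$ at $W^m$ has $\bar a\ge\lambda-2D_m$. The conditional mean of $a_J$ is $\bar a$ with replacement. Without replacement it is

$$\frac{n\bar a-\langle W^m,a\rangle}{n-m}\ge\bar a-\frac m{n-m}D_m .$$

By (3), it follows that $R(W^m)\ge-CD_m$ in both modes.

For the other direction, let $v_m=\mathbf EV(W^m)$. Delete one of $m+1$ draws at random. Since $V$ is convex and positively homogeneous, Jensen's inequality gives $v_m\ge\frac m{m+1}v_{m+1}$. Therefore

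$$r_m:=\mathbf ER(W^m)=v_{m+1}-v_m-\lambda\le\frac{v_{m+1}}{m+1}-\lambda\le\mathbf ED_{m+1}.$$

Since $\mathbf E|R|=\mathbf ER+2\,\mathbf ER_-$, these two bounds prove (8).

Now let $W$ be a resample of size $m$ from the observations other than $i$, and let $J'$ be the next draw from those observations. Then

$$u_i(m+1)-u_i(m)=\mathbf E\big[V(W+e_i+e_{J'})-V(W+e_i)\big]-\mathbf E\big[V(W+e_{J'})-V(W)\big].$$

Both increments lie in $[0,1]$. The law of $J'$ is within $C/n$ in total variation of the law of the unrestricted next draw, whether that draw follows $W$ or $W+e_i$. By (7),

$$u_i(m+1)-u_i(m)=\mathbf E\big[R(W^{m+1})\mid W_i^{m+1}=1\big]-\mathbf E\big[R(W^m)\mid W_i^m=0\big]+O(1/n).$$

Together with (5) and (8), this yields

$$\big|u(m+1)-u(m)-(r_{m+1}-r_m)\mathbf 1\big|_2\le C\sqrt{\frac{L\log n}n},$$

where $\mathbf 1=(1,\dots,1)$. Sum over the sizes between $m$ and $m'$. The multiples of $\mathbf 1$ telescope, and $\sqrt n\,|r_{m'}-r_m|\le C\sqrt L$ by (8). ∎

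**Ties.** Let $M$ be the resample size of the mode under consideration, so that $M=\alpha n+O(\sqrt n)$. Let $a^*$ be the score vector of the hypothesis returned on the resample $W^M$. Put

$$q_i=\mathbf E[a_i^*\mid W_i^M=0]=1-O_i,\qquad q_i'=\mathbf E[a_i^*\mid W_i^M=1].$$

However ties are broken, (3) and (7) give $q_i\le u_i(M)$ and $u_i(M-1)\le q_i'$. Hence

$$0\le u_i(M)-q_i\le\big(u_i(M)-u_i(M-1)\big)+(q_i'-q_i).$$

By Lemma C and (4), $|q-u(M)|_2\le C\sqrt L$.

**Independent counts.** Let $\widetilde W$ have i.i.d. coordinates, Poisson($\alpha$) with replacement and Bernoulli($\alpha$) without. Define $\tilde u_i$ as $u_i(m)$ was defined, with $\widetilde W$ in place of $W^m$.

Conditioning on the total gives $\tilde u=\mathbf E\,u(S)$, where $S$ is a sum of $n-1$ such counts. We have $\mathbf E|S-M|\le C\sqrt n$. The event $|S-\alpha n|>n^{2/3}$ has probability at most $Ce^{-cn^{1/3}}$, and on it we use the bound $|u(S)-u(M)|_2\le\sqrt n$. Elsewhere we use Lemma C. This gives, in each mode,

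$$|q-\tilde u|_2\le C\sqrt{L\log n}.\tag{9}$$

### A4. Difference Between the Marginal Values

Let $\mu_0$ and $\mu_1$ be the laws of $\widetilde W_1/\alpha$ with and without replacement. *Both have mean 1 and variance $g$.* This is the only place where the correspondence of resample sizes is used.

The law $\mu_0$ has atoms at $0$ and $t_0=g$, and $\mu_1$ has atoms at $0$ and $t_1=1+g$. Each of these atoms has mass at least $c$. After standardization, both laws satisfy the tail condition of Lemma A with $b=b(\Gamma)$.

For a law $\mu$ and $t>0$, define

$$\delta_i(\mu,t)=\frac1t\,\mathbf E\big[V(w+te_i)-V(w)\big],$$

where $w_i=0$ and the other coordinates of $w$ are i.i.d. with law $\mu$. By homogeneity,

$$\tilde u^{with}=\delta(\mu_0,t_0),\qquad \tilde u^{w/o}=\delta(\mu_1,t_1).$$

We compare both with the mixture $\mu_*=(\mu_0+\mu_1)/2$. The idea is to change the law on half of the coordinates and to take increments in the other half. The use of Bessel's inequality below is in the spirit of Soloff, Barber and Willett (2024).

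Fix $B\subset\{1,\dots,n\}$. For $y=(y_i)_{i\in B}\ge0$, put

$$G_B(y)=\mathbf E_{\mu_1}V(y,w_{B^c})-\mathbf E_{\mu_0}V(y,w_{B^c}),$$

where the subscript gives the law of the i.i.d. coordinates outside $B$. Replace $A$ by $A_0$ and standardize these coordinates. Lemma A applies, because $y$ and the means enter only through the offsets. We obtain

$$|G_B(y)|\le CL\log n+\frac2n\sum_{i\in B}y_i .$$

Now let the $y_i$ be i.i.d. with law $\mu_0$. Then $\mathbf EG_B^2\le CL^2\log^2n$. The variables $\mathbf E[G_B\mid y_i]-\mathbf EG_B$ are projections of $G_B$ onto mutually orthogonal subspaces, so their variances sum to at most $\mathbf EG_B^2$. Put

$$\gamma_i(B)=\mathbf E[G_B\mid y_i=t_0]-\mathbf E[G_B\mid y_i=0]\quad(i\in B),\qquad \gamma_i(B)=0\quad(i\notin B).$$

Since both atoms have mass at least $c$, it follows that $|\gamma(B)|_2\le CL\log n$.

Next choose $B$ uniformly at random, and condition on $i\in B$. The coordinates other than $i$ are then i.i.d. with law $\mu_*$ in the first term of $G_B$, and with law $\mu_0$ in the second. Hence

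$$\mathbf E_B\,\gamma(B)=\frac{t_0}2\big(\delta(\mu_*,t_0)-\delta(\mu_0,t_0)\big).$$

By Jensen's inequality, and by the same argument with the modes interchanged,

$$|\delta(\mu_*,t_j)-\delta(\mu_j,t_j)|_2\le CL\log n\qquad(j=0,1).\tag{10}$$

It remains to compare the two step lengths. Let $w$ have i.i.d. coordinates with law $\mu_*$, and let $a=a(w)$ be a maximizer at $w$. By (3),

$$\mathbf E[a_i\mid w_i=0]\le\delta_i(\mu_*,t_j)\le\mathbf E[a_i\mid w_i=t_j].$$

By (4), the vectors on the left and right are each within $C\sqrt L$ of $\mathbf Ea$. The same therefore holds for $\delta(\mu_*,t_j)$, and

$$|\delta(\mu_*,t_0)-\delta(\mu_*,t_1)|_2\le C\sqrt L.\tag{11}$$

Combining (9), (10) and (11) gives $|q^{with}-q^{w/o}|_2\le CL\log n$. This is Proposition 1. ∎

### A5. From Losses to Predictions

Take $n=N+1$ i.i.d. observations. By Sauer's (1972) lemma, a family of sets of VC dimension at most $d$ has at most $(k+1)^d$ traces on $k$ points. Apply this to the sets $\{(x,t):h(x)\ge t\}$ and the $2n^2$ points $(X_i,j/(2n))$, $1\le j\le2n$.

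Two hypotheses with the same trace differ by at most $1/(2n)$ at every $X_i$, so their squared errors differ by at most $1/n$. Hence Proposition 1 applies with $L=d\log(2n^2+1)$. By exchangeability,

$$\mathbf E\big(O_n^{with}-O_n^{w/o}\big)^2\le C\,\frac{d^2\log^4N}N.\tag{12}$$

Regard the first $N$ observations as the training sample. Let $\Delta_1=f^{with}-f^{w/o}$, and let $\Delta_2$ be the corresponding difference for $\mathbf E_*\hat h^2$. Neither function depends on $(X_n,Y_n)$, and

$$O_n^{with}-O_n^{w/o}=\Delta_2(X_n)-2Y_n\Delta_1(X_n).$$

In classification, $\Delta_2=\Delta_1$ and $(1-2Y_n)^2=1$. The left side of (12) then equals $\|\Delta_1\|^2$, which proves part (a) of Proposition 2.

In general, condition on the training sample and on $X_n$. The conditional second moment of the difference is at least its conditional variance, $4\Delta_1(X_n)^2\,\mathrm{Var}(Y_n\mid X_n)$. This proves part (b). ∎

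### A6. The Lower Bound

A set shattered by $\mathcal H_d$ is either a single point of $[0,\frac12]$ or a subset of $(\frac12,1]$ with at most $d$ points. So the VC dimension is $d$.

Assume first that $d\le\sqrt N$. Let $W$ be the counts of a resample of size $M$ from the $N$ observations. Put

$$T=\sum_{X_i\le1/2}W_i(2Y_i-1),\qquad s^2=\sum_{X_i\le1/2}W_i^2 .$$

Let $Q$ be the sum of the $d$ largest counts among the observations with $X_i>\frac12$ and $Y_i=1$, or of all these counts if there are fewer than $d$.

The $X_i$ are almost surely distinct, so the best nonzero hypothesis makes $T+Q$ fewer errors than the zero function. The fit on $[0,\frac12]$ is therefore 1 if $T+Q>0$, and 0 if $T+Q<0$. Let $\pi$ be the unconditional probability that it is 1. Then $\mathbf Ef^{bag}=\pi$ on the left half, and $f^{bag}=0$ almost everywhere on the right half. Consequently

$$\|f^{with}-f^{w/o}\|^2\ge\tfrac12\big(\pi^{with}-\pi^{w/o}\big)^2,\qquad \mathrm{Bias}^2(f^{bag})=\tfrac18+\tfrac12\big(\pi-\tfrac12\big)^2.\tag{13}$$

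In both modes, $\mathbf E\sum W_i^2\le\mathbf E\sum W_i^3\le CN$. The sum $\sum_{X_i\le1/2}W_i$ is at most $s^2$, and it has mean $M/2$ and variance at most $CN$. Hence $P(s^2<M/4)\le C/N$.

Condition on $W$, on all the $X_i$, and on the labels in the right half. Then $Q$ is fixed and $T$ is a weighted sum of independent signs. The Berry–Esseen theorem bounds the error of its normal approximation by $C\sum W_i^3/s^3$. Whatever happens when $T+Q=0$, it follows that

$$\pi=\mathbf E\,\Phi(Q/s)+O(N^{-1/2}),\tag{14}$$

where we set $\Phi(Q/s)=1$ if $s=0$.

Without replacement, $Q\le d$. Thus (14) gives

$$\big|\pi^{w/o}-\tfrac12\big|\le Cd/\sqrt N.\tag{15}$$

With replacement, let $j=\lfloor\Lambda_N/4\rfloor$. Then

$$P(W_1\ge j)\ge\binom Mj N^{-j}\Big(1-\frac1N\Big)^{M}\ge c\Big(\frac M{jN}\Big)^j\ge N^{-1/4-o(1)}.$$

The number of indices with $W_i\ge j$, $X_i>\frac12$ and $Y_i=1$ therefore has mean at least $N^{3/4-o(1)}$. By negative association, its variance is at most its mean. It exceeds $\sqrt N$ with probability tending to one, and in that case $Q\ge dj$.

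By Markov's inequality, $s^2\le CN$ with probability at least $3/4$. Since $\Phi(Q/s)\ge\frac12$ always, (14) gives

$$\pi^{with}\ge\frac12+c\,\min\Big\{1,\frac{d\Lambda_N}{\sqrt N}\Big\}-\frac C{\sqrt N}.\tag{16}$$

For arbitrary $d$, apply (15) and (16) with $d'=\min\{d,\lfloor\sqrt N/\Lambda_N\rfloor\}$. Since $\Lambda_N\to\infty$, we obtain for large $N$

$$\pi^{with}-\pi^{w/o}\ge c\,\frac{d'\Lambda_N}{\sqrt N}\ge\frac c2\,\min\Big\{1,\frac{d\Lambda_N}{\sqrt N}\Big\}.$$

By (13), this is the first claim of Proposition 4.

Finally let $d=\lfloor\sqrt{N/\Lambda_N}\rfloor$. Then (15) gives $\pi^{w/o}\to\frac12$. With replacement, $s=O_P(\sqrt N)$ and $dj/\sqrt N\to\infty$, so (14) gives $\pi^{with}\to1$. The second claim follows from (13). ∎
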